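# BEYOND ONE HALF: MAXIMIN CLUSTERING WITH AN ARBITRARY NUMBER OF UNKNOWN CENTERS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of choosing $k$ disjoint clusters among $N$ points of Euclidean space so that each cluster has bounded scatter and the smallest cluster is as large as possible. The number $k$ is part of the input. The scatter is the sum of distances, or of squared distances, to a center, which is either chosen from the input set or equal to the centroid. Let $M^*$ be the optimal cardinality. For every fixed dimension and fixed $\varepsilon>0$, we find in $\mathcal O(N^2\log N)$ arithmetic operations exactly $k$ feasible clusters of cardinality at least $(1-\varepsilon)\lfloor(2M^*+1)/3\rfloor$. In fixed dimension, this gives a polynomial $3/5$-approximation algorithm, and ratio $2/3-\varepsilon$ whenever $M^*\not\equiv2\pmod 3$ or $M^*\ge1/\varepsilon$. We also show that any ratio above $2/3$ is NP-hard to achieve, already in the plane with $M^*=3$. The algorithm rests on a general packing theorem for geometrically local set systems of bounded density: if only two thirds of each set, rounded to the nearest integer, must be kept, then local search loses nothing in the number of sets.

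**Keywords:** Euclidean space, clustering, max-min problem, bounded scatter, set packing, local search, approximation algorithm.

**MSC:** 90C27, 90C59, 68W25.

## 1. INTRODUCTION

This paper studies the search for several large homogeneous groups in data containing outliers. Each group must satisfy a given bound on its scatter, and the size of the smallest group is maximized.

For two clusters, Khandeev and Neshchadim [1] gave fast $1/2$-approximation algorithms. When the centers are centroids, their algorithm works on the line only. They asked for more accurate polynomial algorithms and for algorithms that find more than two clusters.

We address both questions at once for the two cases with unknown centers, in every fixed dimension. The number of clusters is unrestricted, so the centers cannot be enumerated. Neither the number of clusters nor the scatter bound is relaxed. The accuracy obtained matches an NP-hardness bound up to rounding and a factor $1-\varepsilon$.

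## 2. PROBLEM STATEMENTS AND SIMILAR PROBLEMS

Let $\mathcal Y\subset\mathbb R^d$ be an $N$-element set, and let $p\in\{1,2\}$.

**Definition 1.** *For non-empty $\mathcal C\subseteq\mathcal Y$ and $z\in\mathbb R^d$, put*

$$F(\mathcal C,z)=\sum_{y\in\mathcal C}\|y-z\|_2^p,\qquad \bar y(\mathcal C)=\frac1{|\mathcal C|}\sum_{y\in\mathcal C}y.$$

*The scatter $\mathcal F(\mathcal C)$ is $\min_{u\in\mathcal Y}F(\mathcal C,u)$ in the case of centers from the input set, and $F(\mathcal C,\bar y(\mathcal C))$ in the case of centroids.*

There are thus four scatter functions. The two with $p=1$ are those of the second and third cases in [1].

**Definition 2.** *$R(M)=\lfloor(2M+1)/3\rfloor$ is the integer nearest to $2M/3$.*

**Problem MULTI-CLUSTER**$(\mathcal Y,k,A)$. *Given* the set $\mathcal Y$, a positive integer $k\le N$, and a number $A>0$. *Find* non-empty pairwise disjoint sets $\mathcal C_1,\dots,\mathcal C_k\subseteq\mathcal Y$ such that

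$$\min_i|\mathcal C_i|\to\max,\qquad \mathcal F(\mathcal C_i)\le A,\quad i=1,\dots,k.$$

A set of scatter at most $A$ is called *admissible*. The optimal value is denoted by $M^*$. Running times count operations on real numbers, including square roots and rounding.

The following results hold for each of the four scatter functions.

**Theorem 3.** *Fix $d\ge1$ and $0<\varepsilon\le1/2$. There is a deterministic algorithm that, for any $k\le N$, finds $k$ disjoint admissible clusters of cardinality at least $(1-\varepsilon)R(M^*)$ in time $\mathcal O(N^2\log N)$. The hidden constant depends only on $d$ and $\varepsilon$.*

**Corollary 4.** *In every fixed dimension, **MULTI-CLUSTER** has a polynomial $3/5$-approximation algorithm. For fixed $0<\varepsilon\le1/2$, ratio $2/3-\varepsilon$ is achieved in polynomial time on all instances with $M^*\not\equiv2\pmod3$ or $M^*\ge1/\varepsilon$.*

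**Theorem 5.** *Unless P = NP, no polynomial algorithm for **MULTI-CLUSTER** achieves a ratio greater than $2/3$, even on planar instances with $M^*=3$.*

For $p=1$, the two-cluster problems are NP-hard on the line [2]. Constant-factor algorithms for several clusters are studied in [3]. If the one-cluster problem can be solved exactly, the greedy step of [1] gives ratio $1/2$ for every $k$. Indeed, after fewer than $k$ sets of size $\lceil M^*/2\rceil$ have been removed, some optimal cluster still has that many points. As far as we know, no better ratio was available for unrestricted $k$, even in the plane. Related maximin questions for families closed under taking subsets arise in fair division [4, 5].

Local search is a classical method for set packing [6]. For geometric problems, shifted grids [7] and local search [8, 9] yield approximation schemes. Applied to our problem, these methods would find only $(1-\varepsilon)k$ clusters, which is not a feasible solution. Our main step is to remove this loss completely. In doing so, we use the shifting idea of [7], a layer-growth argument of the kind used in max-min allocation [10], and ball growing as in [11].

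Section 3 proves the general packing theorem. Section 4 applies it to clustering and proves Theorem 3 and Corollary 4. Section 5 proves Theorem 5.

## 3. GENERALIZED PROBLEM

This section does not refer to any scatter function.

**Definition 6.** *A local system with positive integer parameters $(d,K,D,m)$, where $m\ge3$, consists of a finite set $V$ and a family $\mathcal E$ of $m$-element subsets of $V$, called edges. Each element has a position in $\mathbb Z^d$, and at most $K$ elements share a position. The distance between two elements is the maximum-norm distance between their positions. Every edge has diameter at most $D$.*

Put $r=R(m)$, $s=m-r$, and $w=3mD$. Then

$$1\le s<r,\qquad m\le3s+1. \tag{1}$$

At most $K(2a+1)^d$ elements lie within distance $a$ of a given element.

A *piece* is an $r$-element subset of an edge. A *packing* is a family of pairwise disjoint pieces. An *$L$-cube* is a product of $d$ intervals, each consisting of $L$ consecutive integers. A set *meets* a cube if one of its elements has its position in that cube.

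**Problem PACKING**$(V,\mathcal E)$. *Given* a local system. *Find* a packing whose size is at least the maximum number of pairwise disjoint edges.

> **Algorithm** $\mathcal A(V,\mathcal E,L)$
>
> **Input:** a local system and a positive integer $L$.
>
> 1. Start with the empty packing $\mathcal S$.
> 2. Look for an $L$-cube $B$ and a larger packing that differs from $\mathcal S$ only in pieces meeting $B$. If they exist, replace $\mathcal S$ by that packing and repeat Step 2.
> 3. Return $\mathcal S$.

We will show that a constant $L$ suffices to solve **PACKING**. Fix a packing $\mathcal S$ and a family $\mathcal X$ of pairwise disjoint edges. The analysis pairs pieces with edges of $\mathcal X$ in small groups. Groups can be rebuilt near the boundary of a cube without loss. Unpaired pieces may cause a loss there, but each of them also makes room for one additional piece.

For $I\subseteq\mathcal S$ and $J\subseteq\mathcal X$, the *spill* of $(I,J)$ is the set $(\bigcup I)\setminus(\bigcup J)$. Denote its size by $e(I,J)$. Call $(I,J)$ *connected* if the intersection graph of the sets in $I\cup J$ is connected.

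**Definition 7.** *A group is a connected pair $(I,J)$ such that*

$$|I|=|J|\ge1,\qquad e(I,J)\le s+1-|J|. \tag{2}$$

The elements of a group are those of its pieces and edges. By (2), a group spills at most $s$ elements and has at most $s+1$ edges. Since it is connected, its diameter is at most $2(s+1)D\le w$.

Choose a family $\mathcal G$ of groups, no two sharing a piece or an edge, that contains as many pieces as possible. Pieces of $\mathcal S$ and edges of $\mathcal X$ that belong to no group of $\mathcal G$ are called *free*.

**Proposition 8.** *For every free piece $S$, there are a packing $T_S$ and a family $J_S\subseteq\mathcal X$ such that:*

1. *$|T_S|=|J_S|+1$;*
2. *every edge of $\mathcal X\setminus J_S$ contains at most $s$ elements of $\bigcup T_S$;*
3. *the set $S\cup\bigcup T_S\cup\bigcup J_S$ has diameter at most $w$.*

*Proof.* **Case 1: $|S\setminus X|>s$ for every $X\in\mathcal X$.** Take an edge $C\supseteq S$. We claim that

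$$\sum_{X\in\mathcal X}\max\{|C\cap X|-s,\,0\}\le s. \tag{3}$$

Suppose otherwise, and let $j\ge1$ be the number of positive terms. The corresponding edges contain at least $(j+1)s+1$ elements of $C$. By (1), $j\le2$.

If $j=1$, the corresponding edge $X$ satisfies $|S\setminus X|\le m-2s-1\le s$. If $j=2$, then $m=3s+1$ and the two edges cover $C$. Since $|S|=2s+1$, one of them misses at most $s$ elements of $S$. Both alternatives contradict the assumption of this case.

Now delete $\max\{|C\cap X|-s,0\}$ elements from each intersection $C\cap X$. By (3), at least $r$ elements of $C$ remain. Let $T_S$ consist of one piece formed from them, and put $J_S=\varnothing$.

**Case 2: $|S\setminus X_0|\le s$ for some $X_0\in\mathcal X$.** Since $r>s$, the sets $S$ and $X_0$ intersect. If $X_0$ were free, the group $(\{S\},\{X_0\})$ could be added to $\mathcal G$. Hence $X_0$ belongs to a group $(I_0,J_0)\in\mathcal G$.

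Start with $(I,J)=(I_0\cup\{S\},J_0)$. We maintain a connected pair, made of $S$ and whole groups of $\mathcal G$, that satisfies

$$|I|=|J|+1,\qquad e(I,J)\le2s+1-|J|. \tag{4}$$

The initial pair satisfies (4) by (2).

Suppose that some $X\in\mathcal X\setminus J$ contains at least $s+1$ elements of $\bigcup I$. All these elements belong to the spill, so

$$e(I,J\cup\{X\})\le s-|J|. \tag{5}$$

If $X$ is free, then $(I,J\cup\{X\})$ is a group by (5). Substituting it for the groups that it contains increases the number of pieces in $\mathcal G$, which is impossible.

Thus $X$ belongs to another group $(I',J')\in\mathcal G$. Merge this group with the current pair. The result is connected, and by (2) and (5) its spill has size at most

$$(s-|J|)+(s+1-|J'|)=2s+1-|J\cup J'|.$$

So (4) is preserved.

Every merger increases $|J|$, while (4) implies $|J|\le2s+1$. The process therefore stops. At that point, $T_S=I$ and $J_S=J$ have the first two properties. They form a connected family of at most $4s+3\le3m$ sets, including $S$, which gives the third. □

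The next proposition orders the groups in a bounded number of layers.

**Proposition 9.** *There is an integer $H=H(d,K,D,m)$ and an assignment of ranks $h(G)\in\{1,\dots,H\}$ to the groups $G\in\mathcal G$ with the following property. The edges of $G$ together contain at most $s$ elements from pieces of other groups of rank at least $h(G)$.*

*Proof.* Put $\mathcal G_1=\mathcal G$. Let $\mathcal G_{h+1}$ consist of those $G\in\mathcal G_h$ whose edges together contain at least $s+1$ elements from pieces of groups in $\mathcal G_h\setminus\{G\}$.

Suppose that $G\in\mathcal G_{h+1}$, and put $Z_0=\{G\}$. For $i=0,\dots,h-1$, let $Z_{i+1}$ consist of the groups in $\mathcal G_{h-i}$ that spill an element into an edge of some group in $Z_i$.

Since $Z_i\subseteq\mathcal G_{h+1-i}$, every group in $Z_i$ receives at least $s+1$ such elements. Different groups receive different elements, because the edges of $\mathcal X$ are disjoint. Each group spills at most $s$ elements. Therefore

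$$s|Z_{i+1}|\ge(s+1)|Z_i|.$$

All elements of groups in $Z_h$ lie within distance $(h+1)w$ of a fixed element of $G$. It follows that

$$(1+1/s)^h\le|Z_h|\le K\bigl(2(h+1)w+1\bigr)^d.$$

Choose $H$ so that the leftmost expression exceeds the rightmost one at $h=H$. Then $\mathcal G_{H+1}$ is empty. Define $h(G)$ as the largest $h$ with $G\in\mathcal G_h$. The required property holds because $G\notin\mathcal G_{h(G)+1}$. □

We can now prove the general packing theorem.

**Theorem 10.** *There is an integer $L=L(d,K,D,m)$ for which Algorithm $\mathcal A(V,\mathcal E,L)$ solves **PACKING**. For fixed parameters, its running time is $\mathcal O(|V|^2)$.*

*Proof.* Put

$$\Gamma=K(8w+1)^d,\qquad L=2^{d+3}d\,\Gamma(H+4)w.$$

Suppose that $\Delta=|\mathcal X|-|\mathcal S|>0$. We show that Step 2 finds an improvement. If there are $u$ free pieces, then there are $u+\Delta$ free edges.

Greedily mark free pieces whose pairwise distances exceed $3w$. Each choice excludes at most $\Gamma$ pieces, including itself, so at least $u/\Gamma$ pieces are marked. By Proposition 8, the sets $\bigcup T_S$ for different marked pieces are at distance greater than $w$. In particular, no edge meets two of them.

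**An exchange in one cube.** Fix an $L$-cube $B$. The *depth* of an element is the distance from its position to $\mathbb Z^d\setminus B$. The depth of a set or a group is the minimum depth of its elements. Call a set *deep* if its depth exceeds $(H+3)w$. Call a group $G\in\mathcal G$ *switched* if its depth exceeds $h(G)w$.

Delete from $\mathcal S$ all pieces of switched groups and all free pieces meeting $B$. Call the other pieces *retained*. Declare the edges of switched groups and all deep free edges to be *open*. We need two facts.

(a) *No retained piece contains an element of depth greater than $(H+1)w$.* A free piece containing such an element meets $B$. A group containing it has depth greater than $Hw$ and is switched.

(b) *Every open edge contains at most $s$ elements of retained pieces.* For a deep free edge, this follows from (a). An edge of a switched group $G$ lies in $B$, so it meets no retained free piece. If it meets a piece of a group $G'$ with $h(G')<h(G)$, then the depth of $G'$ exceeds $(h(G)-1)w\ge h(G')w$. Such a group is switched. Hence all retained pieces meeting the edge belong to other groups of rank at least $h(G)$, and Proposition 9 applies.

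For every deep marked piece $S$, add the packing $T_S$ and close those edges of $J_S$ that are open. The added elements have depth greater than $(H+2)w$. By (a) and the choice of marked pieces, we still have a packing.

An edge meeting $\bigcup T_S$ has depth greater than $(H+1)w$. It therefore meets no retained piece, and it meets no other added packing. If it is still open, Proposition 8 shows that at most $s$ of its elements are used. Together with (b), this proves that every edge that is still open has at least $r$ unused elements. Add one piece of unused elements inside each such edge.

The resulting packing differs from $\mathcal S$ only in pieces meeting $B$. Let $a_B$ be the number of deep free edges, $g_B$ the number of deep marked pieces, and $f_B$ the number of free pieces meeting $B$. Each switched group has equally many pieces and edges, and $|T_S|=|J_S|+1$. Thus the size of the packing changes by at least

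$$a_B+g_B-f_B. \tag{6}$$

**The choice of the cube.** Partition $\mathbb Z^d$ into $L$-cubes, with a uniformly random shift. A given element has depth at most $(H+4)w$ in its own cube with probability at most

$$q=\frac{2d(H+4)w}{L}=\frac1{2^{d+2}\Gamma}.$$

Hence any given piece or edge is deep in some cube with probability at least $1-q$. A deep piece meets exactly one cube, and any piece meets at most $2^d$ cubes. The expected sum of (6) over the partition is therefore at least

$$(1-q)\left(u+\Delta+\frac u\Gamma\right)-u-2^dqu
=(1-q)\Delta+u\left(\frac{1-q}{\Gamma}-(1+2^d)q\right)>0.$$

So (6) is positive for some cube, and the algorithm cannot stop while $|\mathcal S|<|\mathcal X|$.

**Running time.** At most $L^d|V|$ cubes meet $V$. Each is met by a bounded number of pieces, and these lists can be prepared in $\mathcal O(|V|^2)$ time. One cube can then be tested in constant time. There are at most $|V|$ improvements. □

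**Remark 11.** For every $m\ge3$, Theorem 10 becomes false if pieces have size $r'=R(m)+1$.

Put $s'=m-r'$, so that $m\ge3s'+2$. Take disjoint edges $X_1,\dots,X_n$, with $X_i$ at position $i\in\mathbb Z$. In $X_i$, choose disjoint sets $P_i$ and $U_i$ of sizes $s'+1$ and $r'-s'-1\ge1$. Choose also an $s'$-element set $P_i'\subset P_i$. For $i<n$, put $S_i=U_i\cup P_{i+1}$ and add the edge $C_i=S_i\cup P_i'$.

Since $|X_i\cup C_i|=m+s'+1<2r'$, a packing of size $n$ must take one piece from the edges of each index. If it contains $S_i$, then $X_{i+1}$ has too few unused elements, and the only available piece of $C_{i+1}$ is $S_{i+1}$. Continuing, we reach a contradiction at index $n$. Hence $\{S_1,\dots,S_{n-1}\}$ can be improved only by replacing all its pieces. For large $n$, this cannot be done in one $L$-cube.

## 4. ALGORITHM FOR PROBLEMS WITH CENTERS FROM THE INPUT SET AND WITH CENTROIDS

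### 4.1. Reduction to bounded density

**Proposition 12.** *Every non-empty subset of an admissible set is admissible.*

*Proof.* For centers from the input set, keep the same center. For centroids with $p=2$, use the fact that the centroid minimizes $F(\mathcal C,\cdot)$.

For centroids with $p=1$, let $\mathcal C'=\mathcal C\setminus\{x\}$ be non-empty. Let $z$ and $z'$ be the centroids of $\mathcal C$ and $\mathcal C'$. Then $|\mathcal C'|(z-z')=x-z$, so

$$F(\mathcal C',z')\le F(\mathcal C',z)+\|x-z\|_2=F(\mathcal C,z).$$

The statement follows by removing points one at a time. □

Define the following constants, which depend only on $d$ and $\varepsilon$:

$$\delta=\frac\varepsilon6,\quad
\nu=\left(\left\lceil\frac{2\sqrt d}{\delta^2}\right\rceil+1\right)^d,\quad
\beta=\frac{\delta^2}{\nu},\quad
M_0=\left\lceil\frac2\beta\right\rceil,\quad
D=\left\lceil\frac{2M_0\sqrt d}{\delta}\right\rceil.$$

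Choose a positive integer $j_0$ with $1.1^{j_0}>(2j_0D+1)^d$, and put $W=(2j_0D+1)^d$.

Fix a trial cardinality $M\ge3$, and put $\rho=(A/M)^{1/p}$. Partition $\mathbb R^d$ into half-open cubic *cells* of side $\delta\rho/\sqrt d$, indexed by $\mathbb Z^d$. A non-empty set of at most $M$ points in one cell is admissible, since its scatter is at most $M(\delta\rho)^p\le A$.

For the analysis, suppose that $M\le M^*$. By Proposition 12, there are $k$ disjoint admissible clusters of size $M$. Define the *core* of such a cluster as follows.

- If $M\le M_0$, the core is the whole cluster. Its points lie within distance $A^{1/p}\le M_0\rho$ of its center.
- If $M>M_0$, the core consists of the points within distance $\rho/\delta$ of the center. By the scatter bound, at most $\delta M$ points are omitted.

In both cases, a core is admissible and has at least $0.9M$ points. The indices of its cells differ by at most $D$ in the maximum norm. The algorithm does not know the cores.

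> **Algorithm** $\mathcal A_{\rm thin}(\mathcal Y,A,M)$
>
> **Input:** the set $\mathcal Y$, the bound $A$, and an integer $M\ge3$.
>
> 1. Find a cell with the largest number of remaining points. If this number is at most $9WM$, stop.
> 2. Let $B_j$ be the set of cells whose indices are within distance $jD$ of its index, and let $n_j$ be the number of remaining points in $B_j$. Choose $0\le j<j_0$ with $n_{j+1}\le1.1n_j$.
> 3. In each cell of $B_j$, form and store as many disjoint $R(M)$-element clusters of remaining points as possible. Delete all points in $B_j$ and go to Step 1.

**Proposition 13.** *Algorithm $\mathcal A_{\rm thin}$ is well defined, and the stored clusters are admissible. If $M\le M^*$ and $k_0$ clusters are stored, then at least $k-k_0$ cores remain intact.*

*Proof.* The choice of the fullest cell gives $n_{j_0}\le Wn_0<1.1^{j_0}n_0$. Thus the index required in Step 2 exists. Each stored cluster lies in one cell and is therefore admissible.

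For $M\ge3$ we have $R(M)\le3M/4$. Since $n_j>9WM$, the number of clusters stored in Step 3 is at least

$$\frac{n_j}{R(M)}-W\ge\frac{4n_j}{3M}-\frac{n_j}{9M}=\frac{11n_j}{9M}.$$

Every previously intact core that loses a point lies in $B_{j+1}$. The number of such cores is at most $1.1n_j/(0.9M)=11n_j/(9M)$. Each step therefore stores at least as many clusters as it damages cores. □

### 4.2. Reduction to bounded cardinality

If $M\le M_0$, put $b=1$ and $m=M$. Otherwise, put

$$b=\lfloor\beta M\rfloor,\qquad m=\left\lceil\frac{(1-5\delta)M}{b}\right\rceil.$$

In both cases, $M/b\le M_0$ and $3\le m\le M_0$.

Split the remaining points of each cell into *blocks* of size $b$, discarding any remainder. Let $V$ be the set of blocks, each positioned at the index of its cell. Let $\mathcal E$ consist of the $m$-element sets of blocks that have diameter at most $D$ and an admissible union. Then $(V,\mathcal E)$ is a local system with $K=9WM_0$. Centers from the input set are still chosen from the whole of $\mathcal Y$.

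**Proposition 14.** *If $M\le M^*$, then $\mathcal E$ contains at least $k-k_0$ pairwise disjoint edges.*

*Proof.* If $M\le M_0$, the intact cores are such edges.

Let $M>M_0$ and $\theta=1-4\delta$. For each intact core $X$ and each cell $Q$, assign $\lfloor\theta|X\cap Q|/b\rfloor$ blocks of $Q$ to $X$. The cores are disjoint, so different cores can receive different blocks. Let $X'$ be the union of the blocks assigned to $X$.

The core has Euclidean diameter at most $2\rho/\delta$, so it meets at most $\nu$ cells. Consequently,

$$|X'|\ge\theta(1-\delta)M-\nu b\ge(1-5\delta)M.$$

Thus $X'$ contains at least $m$ blocks, all in cells met by $X$. By Proposition 12, it suffices to show that $X'$ is admissible.

Let $z$ be a center with $F(X,z)=\mathcal F(X)\le A$; in the centroid case, take $z=\bar y(X)$. For every cell $Q$ meeting $X$, give each pair $(y',y)\in(X'\cap Q)\times(X\cap Q)$ the weight $1/|X\cap Q|$. The total weight at $y'$ is $1$, and the total weight at $y$ is

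$$\theta_Q=\frac{|X'\cap Q|}{|X\cap Q|}\le\theta.$$

All weights sum to $|X'|\le M$, and paired points are at distance at most $\delta\rho$. Minkowski's inequality gives

$$F(X',z)^{1/p}\le(\theta A)^{1/p}+\delta\rho M^{1/p}=(\theta^{1/p}+\delta)A^{1/p}. \tag{7}$$

Since $\theta^{1/p}\le1-2\delta$, we obtain $F(X',z)\le A$. This proves admissibility for centers from the input set and for centroids with $p=2$.

For centroids with $p=1$, we must also bound the displacement of the centroid. We have $\sum_{y\in X}(y-z)=0$ and $\|y-z\|_2\le2\rho/\delta$ for $y\in X$. Moreover, $0\le(\theta-\theta_Q)|X\cap Q|<b$. Using the same weights, we get

$$\Bigl\|\sum_{y'\in X'}(y'-z)\Bigr\|_2
\le M\delta\rho+\Bigl\|\sum_Q(\theta_Q-\theta)\sum_{y\in X\cap Q}(y-z)\Bigr\|_2
\le\delta A+\frac{2\nu b\rho}{\delta}\le3\delta A.$$

Together with (7), this yields

$$\mathcal F(X')\le F(X',z)+|X'|\,\|\bar y(X')-z\|_2\le(\theta+4\delta)A=A.$$

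Hence $X'$ is admissible in this case as well. □

### 4.3. Approximation algorithm

> **Algorithm** $\mathcal A_{\rm trial}(\mathcal Y,k,A,M)$
>
> **Input:** an instance of **MULTI-CLUSTER** and an integer $M\ge3$.
>
> 1. Run $\mathcal A_{\rm thin}(\mathcal Y,A,M)$.
> 2. Construct $(V,\mathcal E)$ as in Section 4.2.
> 3. Run $\mathcal A(V,\mathcal E,L)$ with $L$ from Theorem 10. For each returned piece, store the union of its blocks as a cluster.
> 4. If at least $k$ clusters were stored in Steps 1 and 3, return $k$ of them. Otherwise, report failure.

**Proposition 15.** *For fixed $d$ and $\varepsilon$, Algorithm $\mathcal A_{\rm trial}$ runs in $\mathcal O(N^2)$ time. Any returned clusters are disjoint, admissible, and of cardinality at least $(1-\varepsilon)R(M)$. If $M\le M^*$, the algorithm does not fail.*

*Proof.* The last statement follows from Proposition 14 and Theorem 10. Disjointness holds by construction. Admissibility follows from Propositions 12 and 13.

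The clusters of Step 1 have size $R(M)$. So do those of Step 3 when $M\le M_0$. If $M>M_0$, then $b\le\delta M$ and $1\le\delta M$. In this case, a cluster of Step 3 has size

$$bR(m)\ge\frac{2bm-b}{3}\ge\frac{(2-11\delta)M}{3}\ge(1-6\delta)\frac{2M+1}{3}\ge(1-\varepsilon)R(M).$$

Step 1 has at most $N$ iterations, each taking $\mathcal O(N)$ time once the points have been grouped by cells. In Step 2, every block has a bounded number of neighbors within distance $D$. Hence there are $\mathcal O(N/b)$ candidate edges, and they can be listed in $\mathcal O(N^2)$ time. Testing one candidate takes $\mathcal O(NM)$ time, even when all input points are tried as centers. Since $M/b\le M_0$, Step 2 takes $\mathcal O(N^2)$ time. The same bound holds for Step 3 by Theorem 10. □

*Proof of Theorem 3.* As in [1], we use binary search on $M$. Start with $M_f=2$ and $M_t=N+2$, and store $k$ singletons. They are admissible and have size $R(2)=1$.

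While $M_t>M_f+1$, run $\mathcal A_{\rm trial}$ with $M=\lfloor(M_f+M_t)/2\rfloor$. On success, store its solution and put $M_f=M$. On failure, put $M_t=M$.

By Proposition 15, we always have $M_t>M^*$, and the stored clusters have size at least $(1-\varepsilon)R(M_f)$. After $\mathcal O(\log N)$ trials, $M_f=M_t-1\ge M^*$. Since $R$ is non-decreasing, the stored solution has the required cardinality. □

*Proof of Corollary 4.* We have $R(M)\ge2M/3$ if $M\not\equiv2\pmod3$, and $R(M)\ge(2M-1)/3$ for all $M$. With Theorem 3, these inequalities give the second statement.

For the first statement, take $\varepsilon=1/25$. If $M^*\ge8$, the ratio is at least $\frac{24}{25}\cdot\frac58=\frac35$. If $M^*\le7$, then $\varepsilon R(M^*)<1$, so the returned integer cardinality is at least $R(M^*)$. For $M^*=1,3,4,5,6,7$, this is $1,2,3,3,4,5$, respectively, and each value is at least $3M^*/5$.

To cover $M^*=2$, also compute a maximum matching [12] in the graph of admissible pairs. If it has at least $k$ edges, it provides a solution of value $2$. Return the best solution found. □

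## 5. HARDNESS OF APPROXIMATION

A *grid graph* has a finite vertex set in $\mathbb Z^2$, with two vertices adjacent exactly when their Euclidean distance is $1$. We use the following result of van Bevern et al. [13]: it is NP-complete to decide whether the vertex set of a grid graph can be partitioned into paths on three vertices.

*Proof of Theorem 5.* Let $\mathcal Y$ be the vertex set of a grid graph with $3k$ vertices, and put $A=2$. We show that the admissible triples are exactly the vertex sets of three-vertex paths.

Distinct input points are at distance at least $1$. Hence, for centers from the input set, a triple has scatter at most $2$ exactly when one of its points is at distance $1$ from both others.

For centroids, suppose first that two points of a triple are at distance at least $2$. These two points contribute at least $2$ to the scatter, and more than $2$ if their distance exceeds $2$. Admissibility therefore requires that their distance is $2$ and that the third point is the centroid, hence their midpoint. This is a straight three-vertex path, and its scatter equals $2$.

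If all three distances are less than $2$, the triple consists of three corners of a unit square and is again a path. Its scatter is $(\sqrt2+2\sqrt5)/3<2$ for $p=1$ and $4/3$ for $p=2$.

Thus $M^*=3$ exactly when the required partition exists. On such an instance, an algorithm with ratio greater than $2/3$ must return $k$ disjoint admissible triples. It would therefore decide an NP-complete problem. □

## 6. CONCLUSION

We have studied maximin clustering with an arbitrary number of clusters whose centers are input points or centroids. In every fixed dimension, all $k$ clusters can be found with cardinality at least $(1-\varepsilon)R(M^*)$ and without violating the scatter bound. For every fixed $d\ge2$, the best polynomial approximation ratio lies between $3/5$ and $2/3$, unless P = NP.

This gap is not closed here. It comes only from small values $M^*\equiv2\pmod3$, beginning with $M^*=5$, and Remark 11 shows that the general packing theorem cannot be strengthened to cover them. The hardness proof uses $M^*=3$, so it does not exclude a better ratio for large $M^*$. The constants in the running time are very large, and we make no claim of practical efficiency. Exceeding $1/2$ when both $k$ and $d$ are part of the input remains open.
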